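# The Discrete Newton's Algorithm With Several Search Directions: Tight Bounds and the Cost of Discarding Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Newton's algorithm finds the point where a line leaves a submodular polyhedron, using $O(n^2)$ submodular minimizations on a ground set of size $n$. We study the same algorithm when the line is replaced by the span of a fixed number $d$ of directions. It then solves a linear program in $d$ variables, adds a most violated inequality as a cut, and repeats. We assume that the problem is feasible and that the objective is generic, as it is under lexicographic tie-breaking.

If every cut is kept, we prove that the worst-case number of iterations, over all real data and all initial relaxations, is $\Theta_d(n^{2d})$. If only the $d$ cuts defining the current point are kept, the algorithm is the dual simplex method with the most-violated rule. We prove that this version takes polynomially many iterations for $d\le 2$. For $d=3$ it can take $2^{\Omega(n)}$ iterations, even when each minimization is a minimum cut computation with numbers of polynomial length. The exponential bound persists if a cut is discarded only after being slack for $L$ consecutive iterations, for any given $L\le n/8$.

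## 1 Introduction

This section recalls the facts about submodular functions that we need and extends the line search problem to several directions. We then state our results and compare them with earlier work.

### 1.1 Submodular Functions

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y\subseteq V.$$
Equivalently, all second differences $f(S+e+e')-f(S+e)-f(S+e')+f(S)$, with distinct $e,e'\notin S$, are nonpositive. A function of the form $x(S)=\sum_{e\in S}x_e$ is *modular*. A *cut function* is a nonnegative combination of the submodular indicator functions $[e\in S,\ e'\notin S]$. The *submodular polyhedron* of $f$ is
$$P(f)=\{x\in\mathbb R^V : x(S)\le f(S)\text{ for all }S\subseteq V\}.$$

A *ring family* is a nonempty family of sets closed under union and intersection. We write $\mathcal R(\mathcal T)$ for the ring family generated by a nonempty family $\mathcal T$, and we put $\nu=(n+1)^2$ throughout. Goemans, Gupta and Jaillet [8] introduced ring families into the analysis of Newton's algorithm. The next lemma collects known facts of the kind they use.

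**Lemma 1** (cf. [8])**.** *Let $g$ be a nonnegative submodular function.*

*(a) A strictly increasing chain of ring families has at most $\nu$ members.*

*(b) $\max_{\mathcal R(\mathcal T)}g\le\nu\max_{\mathcal T}g$.*

*(c) $\max_{\mathcal R(\mathcal T\cup\{S\})}g\le 2\max_{\mathcal R(\mathcal T)}g+g(S)$.*

*Proof.* Add two dummy elements, one belonging to every set and one belonging to none. Say that $S$ *separates* $(e,e')$ if $e\in S$ and $e'\notin S$. At most $\nu$ pairs can be separated.

The sets that do not separate a given pair are closed under union and intersection. So if $S\in\mathcal R(\mathcal T)$, every pair $(e,e')$ separated by $S$ is separated by some $T_{ee'}\in\mathcal T$. Conversely, if such sets exist, then
$$S=\bigcup_{e\in S}\bigcap_{e'\notin S}T_{ee'}.$$
Hence a ring family is determined by the pairs that it separates, which gives (a).

Since $g\ge0$, both $g(X\cup Y)$ and $g(X\cap Y)$ are at most $g(X)+g(Y)$. The displayed formula therefore gives (b). By distributivity, each member of $\mathcal R(\mathcal T\cup\{S\})$ has one of the forms $X$, $S$, $X\cup S$, $Y\cap S$ or $X\cup(Y\cap S)$, with $X,Y\in\mathcal R(\mathcal T)$. This gives (c). □

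### 1.2 Several Search Directions and the Discrete Newton's Algorithm

**Problem 2.** *We are given a submodular function $f$ with $f(\emptyset)=0$, a matrix $A\in\mathbb R^{V\times d}$, a polyhedron $Q\subseteq\mathbb R^d$, and a vector $c\in\mathbb R^d$ such that $\langle c,\cdot\rangle$ is bounded above on $Q$. Maximize $\langle c,\delta\rangle$ over all $\delta\in Q$ with $A\delta\in P(f)$.*

The columns of $A$ are the search directions, and their entries may have either sign. A starting point $x_0$ can be absorbed by replacing $f$ with $f-x_0$. We always assume that the problem is feasible.

Let $a(S)\in\mathbb R^d$ be the sum of the rows of $A$ indexed by $S$, and put
$$\ell_S(\delta)=\langle a(S),\delta\rangle-f(S).$$
The constraints are $\ell_S(\delta)\le0$, and one submodular minimization finds a most violated one.

**Algorithm 1** Discrete Newton's Algorithm With $d$ Directions

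1. Set $Q_1\leftarrow Q$ and $k\leftarrow1$.
2. Let $\delta_k$ maximize $\langle c,\delta\rangle$ over $Q_k$.
3. Let $S_k$ be any minimizer of $f(S)-\langle a(S),\delta_k\rangle$, and set $h_k\leftarrow\ell_{S_k}(\delta_k)$.
4. If $h_k\le0$, return $\delta_k$.
5. Set $Q_{k+1}\leftarrow Q_k\cap\{\ell_{S_k}\le0\}$, increase $k$ by one, and go to step 2.

For $d=1$, $c=1$ and $Q=(-\infty,\delta_1]$, the update is $\delta_{k+1}=f(S_k)/a(S_k)$. This is the usual discrete Newton's algorithm.

We always assume that $c$ is *generic*: it is not in the span of fewer than $d$ constraint normals, counting both the vectors $a(S)$ and the normals of $Q$. Each linear program then has a unique optimum, and $\langle c,\delta_k\rangle$ strictly decreases. When $Q$ is bounded, lexicographic tie-breaking amounts to replacing $c$ by $c+(\tau,\tau^2,\dots,\tau^d)$ for a small $\tau>0$, and this vector is generic.

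For $d=1$ each new cut makes the older ones redundant. For $d\ge2$ this is no longer so, and we also study two ways of discarding cuts. In both, $Q$ is given by $d$ inequalities implied by $A\delta\in P(f)$, and these are treated as cuts.

* The *exchange algorithm* keeps only a *basis*: $d$ cuts that are tight at $\delta_k$ and whose normals have $c$ as a positive combination. The new cut replaces one of them, which is uniquely determined because $c$ is generic. This is the dual simplex method with the most-violated rule. Equivalently, it is Dantzig's rule on the dual program, with columns generated as in Dantzig–Wolfe decomposition [7].
* The *algorithm with patience $L$* follows Algorithm 1, but after computing $\delta_k$ it deletes every cut that is strictly slack at all of $\delta_{k-L+1},\dots,\delta_k$.

### 1.3 Results

Constants in $O_d(\cdot)$ depend only on $d$. In particular, none of our upper bounds depends on the numbers in the input. The first two theorems determine the worst case of Algorithm 1 for every fixed $d$.

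**Theorem 3.** *On every feasible instance with a generic objective, Algorithm 1 stops after $O_d(n^{2d})$ iterations.*

**Theorem 4.** *For all $d\ge1$ and $m\ge2$, there is a feasible instance with $n=(3^d-1)m$, a box $Q$ and a generic objective on which Algorithm 1 takes at least $m^{2d}$ iterations, however the minimizers are chosen.*

Up to logarithmic factors, the upper bound does not need modular directions. For example, it covers the cut conditions of a network whose supplies and capacities are affine in $d$ parameters, provided that the capacities are nonnegative on $Q$.

**Theorem 5.** *Let $a:2^V\to\mathbb R^d$ be any map such that $f(\cdot)-\langle a(\cdot),\delta\rangle$ is submodular for every $\delta\in Q$. If the instance is feasible and the objective is generic, then Algorithm 1 stops after $O_d((n^2\log n)^d)$ iterations.*

The last two theorems locate the dimension at which the exchange algorithm stops being polynomial.

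**Theorem 6.** *For $d=2$, the exchange algorithm stops after $O(n^7\log^4n)$ iterations on every feasible instance with a generic objective.*

**Theorem 7.** *For all $m\ge2$ and $L\ge1$, there is a feasible instance with $d=3$, $n=4m+4L+2$, a generic objective and an initial basis on which the algorithm with patience $L$ takes at least $(2L+1)(2^m-2)$ iterations. For $L=1$ the same holds for the exchange algorithm. The function $f$ is a cut function plus a modular function, and each number defining $f$ and $A$ has $O(n^2)$ bits.*

By Theorem 3, keeping every cut solves these same instances in $O(n^6)$ iterations. Both lower bounds extend to other values of $n$ by adding elements that have a zero row in $A$ and marginal value $1$ in $f$.

### 1.4 Earlier Work

For $d=1$, Nagano [13] gave the first strongly polynomial algorithm. Goemans, Gupta and Jaillet [8] proved that Newton's algorithm takes at most $n^2+O(n\log^2n)$ iterations. Dadush, Koh, Natura and Végh [6] obtained a quadratic bound for a look-ahead variant, and Gupta and Zhu [9] recently gave a fast weakly polynomial algorithm.

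Our starting point is the paper of Artemova and Yu [1]. They proved a tight linear lower bound for a nonnegative direction when $\delta_1$ may be chosen freely. They asked whether the quadratic bound is tight for arbitrary directions, and they proposed studying directions that are not modular. The first step of the induction behind Theorem 4 gives a quadratic lower bound, with the same freedom in $\delta_1$. Theorem 5 addresses their proposal.

For $d\ge2$, Algorithm 1 is the cutting-plane method of Cheney and Goldstein [4] and Kelley [11]. That method can take a number of steps exponential in the dimension [14, Section 3.3.2], and its lack of general quantitative guarantees is noted in [5]. Convergence with discarded cuts was studied by Topkis [17]. The Klee–Minty examples for Dantzig's rule [12] have growing dimension. In Theorem 7 the dimension is three, and the constraints are the cuts of a network.

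Strongly polynomial solvability of Problem 2 for fixed $d$ is not new. It follows from multidimensional parametric search [15] applied to a fully combinatorial minimization algorithm [10]. Our results concern the plain algorithm, which treats minimization as a black box. We know of no published bound for it that is polynomial in $n$ when $d\ge2$.

Several ingredients come from earlier work. The growth argument for ring families in Lemma 12 follows [8]. The determinant exchange in Lemma 10 is the one used for barycentric spanners [2]. The gadget in Lemma 14 is in the spirit of the interval functions of [8], which [1] suggested for lower bounds. Exponentially many breakpoints in parametric network problems go back to Carstensen [3]; Lemma 17 is an explicit construction suited to our purpose.

### 1.5 Outline

Section 2 treats the algorithm that keeps every cut and proves Theorems 3, 4 and 5. Section 3 treats discarded cuts and proves Theorems 6 and 7. Section 4 lists some remaining questions.

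## 2 Keeping Every Cut

We first bound the number of iterations in terms of subsequences that behave like a line search. We then construct instances with $d$ nested line searches, each of quadratic length.

### 2.1 An Upper Bound of Order $n^{2d}$

**Definition 8.** *Let $(\delta_1,S_1),\dots,(\delta_M,S_M)$ be any sequence in which $S_p$ is a most violated set at $\delta_p$, with violation $h_p=\ell_{S_p}(\delta_p)>0$. The sequence is* deep *if*
$$\ell_{S_i}(\delta_p)\le0\quad(i<p),\qquad\quad \ell_{S_i}(\delta_p)\ge-(d-1)h_p\quad(i>p).$$

We write $g_p(S)=h_p-\ell_S(\delta_p)$. This function is nonnegative and submodular. In a deep sequence,
$$g_p(S_i)\ge h_p\ \ (i<p),\qquad g_p(S_p)=0,\qquad g_p(S_i)\le d\,h_p\ \ (i\ge p).\tag{1}$$

**Lemma 9.** *If every deep subsequence of a run of Algorithm 1 has length at most $M$, then the run has at most $(M+1)^d+1$ iterations.*

*Proof.* No cut is added twice, so the run is finite. Let $1,\dots,N$ be the iterations with $h_k>0$.

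By linear programming duality, for each $k\le N$ there are a set $B_k\subseteq[1,k)$ of at most $d$ indices and multipliers $y^k_j>0$ such that
$$\langle c,\delta-\delta_k\rangle\le\sum_{j\in B_k}y^k_j\,\ell_{S_j}(\delta)\qquad\text{for all }\delta\in Q.$$
Take $\delta=\delta_l$ with $s\le l<k$. The left side is positive, and the terms with $j<s$ are nonpositive. Therefore
$$\sum_{j\in B_k\cap[s,k)}y^k_j\,\ell_{S_j}(\delta_l)>0\qquad(s\le l<k).\tag{2}$$

Say that an interval $[s,t]\subseteq[1,N]$ has *order at most $r$* if $|B_k\cap[s,k)|\le r$ for every $k\in[s,t]$. We show by induction that such an interval has at most $(M+1)^r$ elements. This suffices, since $[1,N]$ has order at most $d$.

If $t>s$, then (2) with $l=s$ and $k=s+1$ shows that $s\in B_{s+1}$. This settles the case $r=0$.

Now let $r\ge1$, and put $s_0=s$. For as long as possible, let $s_i$ be the least $k\in(s_{i-1},t]$ with $|B_k\cap[s_{i-1},k)|=r$. We obtain $s_0<\dots<s_q$. The intervals $[s_{i-1},s_i)$ and $[s_q,t]$ have order at most $r-1$, so it remains to show that $q\le M$.

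Since $[s,t]$ has order at most $r$, the set $B_{s_i}\cap[s,s_i)$ lies entirely in $[s_{i-1},s_i)$. Let $j_i$ be its element with the largest multiplier. Then $j_1<\dots<j_q$.

For $p<i$, apply (2) with $k=s_i$ and $l=j_p$. There are at most $d-1$ terms other than that of $j_i$. Each has a multiplier no larger than that of $j_i$, and each satisfies $\ell_{S_j}(\delta_l)\le h_l$. Hence $\ell_{S_{j_i}}(\delta_{j_p})\ge-(d-1)h_{j_p}$. The other condition of Definition 8 holds because all cuts are kept. So the iterations $j_1,\dots,j_q$ form a deep sequence, and $q\le M$. □

To bound a deep sequence, we divide it into stretches on which the normals $a(S_i)$ are bounded combinations of later normals.

**Lemma 10.** *Let $K\ge2$, and let $B$ be a linearly independent set of $r$ vectors. Let $v_1,\dots,v_M$ be combinations of $B$ with coefficients in $[-K,K]$. Then $[1,M]$ can be split into $O_r(\log K)$ intervals with the following property. Each interval $I$ has a set $B_I\subseteq B\cup\{v_j:j\ge\max I\}$ of $r$ vectors such that every $v_i$ with $i\in I$ is a combination of $B_I$ with coefficients in $[-2,2]$.*

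*Proof.* Scan $i=M,\dots,1$ while maintaining a basis of the span of $B$, initially $B$ itself. If $v_i$ has a coefficient of absolute value greater than $2$, replace the corresponding basis vector by $v_i$ and open a new interval with right end $i$. In the coordinates given by $B$, the absolute determinant of the basis starts at $1$, more than doubles at each exchange, and never exceeds $r!\,K^r$. □

**Lemma 11.** *For any sets $S_1,\dots,S_M$, the range $[1,M]$ can be split into $O_d(n\log n)$ intervals with the following property. Each interval $I$ has a set $J\subseteq[\max I,M]$ of at most $d+1$ indices such that, for all $i\in I$,*
$$(1,a(S_i))=\sum_{j\in J}\lambda_{ij}\,(1,a(S_j))\qquad\text{with }|\lambda_{ij}|\le2.$$

*Proof.* Let $w_i\in\{0,1\}^{n+1}$ be the incidence vector of $S_i$ preceded by a $1$. Call $i$ *new* if $w_i$ is not in the span of $w_{i+1},\dots,w_M$. The vectors with new indices are independent. Complete them with unit vectors to a basis of $\mathbb R^{n+1}$.

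Scan $i=M,\dots,1$. If $i$ is new, open a new interval with right end $i$. Otherwise expand $w_i$ in the current basis. If some coefficient exceeds $n+1$ in absolute value, replace that basis vector by $w_i$ and again open a new interval. By induction, after $i$ is processed, the basis vectors with index at least $i$ span $w_i,\dots,w_M$. In particular, each expansion uses only vectors of larger index.

The absolute determinant of the basis is a positive integer no larger than $(n+1)!$. Each exchange multiplies it by more than $n+1$, so there are at most $n+1$ exchanges and at most $2n+2$ intervals. On each such interval $I_0$, all $w_i$ are combinations, with coefficients at most $n+1$ in absolute value, of one set of at most $n+1$ vectors $w_j$ with $j\ge\max I_0$.

Apply the linear map that sends $w_i$ to $v_i=(1,a(S_i))$. Among the images of this set of vectors, choose a basis $B$ of their span with largest absolute determinant. By Cramer's rule, each of those images has coefficients in $[-1,1]$ with respect to $B$. So each $v_i$ with $i\in I_0$ has coefficients in $[-\nu,\nu]$. Lemma 10 now splits $I_0$ into $O_d(\log n)$ intervals of the required kind. □

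**Lemma 12.** *Every deep sequence has length $O_d(n^2)$.*

*Proof.* Take the intervals of Lemma 11, and fix one of them, $I$, with its set $J$. For $i\in I$ put $\rho_i=f(S_i)-\sum_{j\in J}\lambda_{ij}f(S_j)$. Since $g_p(S)-f(S)$ is a linear function of $(1,a(S))$, we have
$$g_p(S_i)=\rho_i+\sum_{j\in J}\lambda_{ij}\,g_p(S_j).$$

Divide $[-2,2]^J$ into $O_d(1)$ cells of $\ell_1$-diameter at most $1/(10d)$. Group the indices $i\in I$ by the cell containing $(\lambda_{ij})_{j\in J}$, and let $C_I$ be a largest group. For $p\in I$ and $j\in J$ we have $0\le g_p(S_j)\le dh_p$ by (1). Subtracting the equation for $g_p(S_p)=0$ therefore gives
$$|g_p(S_i)-(\rho_i-\rho_p)|\le h_p/10\qquad(i,p\in C_I).\tag{3}$$

Let $e=\max C_I$. We claim that
$$g_e(S_i)\ge8\,g_e(S_p)\qquad\text{for }i<p<e\text{ in }C_I.\tag{4}$$
By (1) and (3), $\rho_i-\rho_p\ge\frac9{10}h_p$. Since $g_p(S_e)\ge0$, (3) also gives $\rho_p-\rho_e\le\frac1{10}h_p$. Hence
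$$\rho_i-\rho_e\ge10(\rho_p-\rho_e).$$
In the same way $\rho_l-\rho_e\ge\frac9{10}h_e$ for every $l<e$ in $C_I$. So by (3), $g_e(S_l)$ lies between $\frac89(\rho_l-\rho_e)$ and $\frac{10}9(\rho_l-\rho_e)$. Taking $l=i$ and $l=p$ proves (4).

Let $C$ be the union of the groups $C_I$ over all intervals, so that $M=O_d(|C|)$. For $p\in C$, put $\mathcal R_p=\mathcal R(\{S_i:i\in C,\ i\ge p\})$. These families form a chain.

List one group as $e=p_0>p_1>p_2>\cdots$. Put $\gamma_t=g_e(S_{p_t})$ and $\mu_t=\max_{\mathcal R_{p_t}}g_e$. Lemma 1 and (1) give
$$\mu_0\le d\nu h_e,\qquad \mu_t\le2\mu_{t-1}+\gamma_t.$$
By (1) and (4), $\gamma_1\ge h_e$ and $\gamma_{t+1}\ge8\gamma_t$. Therefore
$$\mu_t\le2^td\nu h_e+\tfrac43\gamma_t\le\left(4^{-t}d\nu+\tfrac16\right)\gamma_{t+1}.$$
Once $4^t\ge2d\nu$, this is less than $\gamma_{t+1}$, and so $S_{p_{t+1}}\notin\mathcal R_{p_t}$.

Thus all but $O_d(\log n)$ members of each group strictly enlarge the ring family. There are $O_d(n\log n)$ groups, so Lemma 1(a) gives $|C|\le\nu+O_d(n\log^2n)=O_d(n^2)$. □

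Theorem 3 follows from Lemmas 9 and 12.

### 2.2 A Matching Lower Bound

The plan is to add one variable at a time. Every iteration of the old instance will trigger a full line search of quadratic length in the new variable.

A *system* on $V$ is a family of affine functions $\ell_S(\delta)=\langle a_0+a(S),\delta\rangle-f(S)$, for $S\subseteq V$, where $a$ is modular and $f$ is submodular. It is *standard* if $\ell_\emptyset=0$. Standard systems are exactly the constraint families of Problem 2. We first show that systems can be combined.

**Lemma 13.** *Given systems $(\ell^i_S)$ on disjoint sets $V_1,\dots,V_q$ and a bounded set $\Omega\subseteq\mathbb R^d$, there is a standard system on $\sum_i(|V_i|+1)$ elements that consists of the zero function, one copy of each $\ell^i_S$, and functions that are negative on $\Omega$.*

*Proof.* Take new elements $e_1,\dots,e_q$, and arrange the ground set in the blocks $\{e_1\},V_1,\{e_2\},V_2,\dots$. Let $\kappa(S)$ count the pairs $e\in S$, $e'\notin S$ for which $e'$ lies in an earlier block than $e$. This is a cut function. With $\ell^0_{V_0}=0$, define
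$$\ell_S=\sum_i\left(\ell^i_{S\cap V_i}-\ell^i_\emptyset\right)+\sum_{i:\,e_i\in S}\left(\ell^i_\emptyset-\ell^{i-1}_{V_{i-1}}\right)-K\kappa(S).$$
For $K\ge0$ this is a standard system. A nonempty set has $\kappa(S)=0$ exactly when it consists of all blocks before some $V_i$ together with a subset $Y\subseteq V_i$. In that case the sum telescopes to $\ell^i_Y$. For large $K$, the functions with $\kappa(S)>0$ are negative on $\Omega$. □

Next we build the line search. Let $W=\{u_1,\dots,u_{m-1},v_1,\dots,v_{m-1}\}$, and let $b$ be the modular function with $b(u_i)=m$ and $b(v_j)=-1$. For $0\le i,j\le m-1$, put
$$T(i,j)=\{u_1,\dots,u_i,v_1,\dots,v_j\}.$$
The values $b(T(i,j))=mi-j$ are distinct. List these sets as $T_1,\dots,T_{m^2}$ in decreasing order of $b$.

Let $\varphi_0(T)$ count the indices $i$ with $u_{i+1}\in T$ and $u_i\notin T$, together with the indices $j$ with $v_{j+1}\in T$ and $v_j\notin T$. It vanishes exactly on $T_1,\dots,T_{m^2}$. For $T_t=T(i,j)$, let
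$$\varphi_t(T)=[u_i\in T,\ v_{j+1}\notin T],$$
where a condition on the nonexistent element $u_0$ or $v_m$ counts as true. All these functions are nonnegative and submodular.

We have $\varphi_t(T(i',j'))=1$ exactly when $i'\ge i$ and $j'\le j$, and this forces $b(T(i',j'))\ge b(T_t)$. Hence $\varphi_t(T_t)=1$, and $\varphi_t(T_{t'})=0$ for $t'>t$. For $\varepsilon>0$, put
$$\varphi=\sum_{t=0}^{m^2-1}\varepsilon^{2t}\varphi_t,\qquad \pi_T(s)=(1+\varepsilon b(T))\,s-\varphi(T).$$
In the rest of this subsection, asymptotic notation refers to $\varepsilon\to0$.

**Lemma 14.** *Let $s_1$ range over a fixed compact interval of positive numbers, and let $s_{t+1}$ be the root of $\pi_{T_t}$. For all small $\varepsilon$ and all $t\le m^2$, the set $T_t$ is the unique maximizer of $\pi_T(s_t)$, and the maximum is positive and of order $\varepsilon^{2t-2}$. Moreover, $s_{m^2+1}=0$.*

*Proof.* We have $\varphi(T_t)=\Theta(\varepsilon^{2t})$ for $t<m^2$, and $\varphi(T_{m^2})=0$. So $s_t=\Theta(\varepsilon^{2t-2})$ for $t\le m^2$, and $s_{m^2+1}=0$.

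We compare the values $\varepsilon b(T)s_t-\varphi(T)$. A set outside $\{T_t,\dots,T_{m^2}\}$ has $\varphi(T)\ge\varepsilon^{2t-2}$, which dominates all other terms in its comparison with $T_t$. A set $T_{t'}$ with $t'>t$ loses at least $\varepsilon s_t=\Theta(\varepsilon^{2t-1})$ against $T_t$ in the first term, and gains $O(\varepsilon^{2t})$ in the second. So $T_t$ is the unique maximizer, and $\pi_{T_t}(s_t)=(1+O(\varepsilon))s_t$. □

*Proof of Theorem 4.* We maximize lexicographically, first coordinate first. On a fixed instance, this agrees with the generic objective $(1,\tau,\dots,\tau^{d-1})$ for small $\tau>0$.

We prove by induction on $d\ge0$ that there are a standard system on $(3^d-1)m$ elements and a box containing a feasible point, such that the run has at least $N=m^{2d}$ iterations and the set $S_k$ is uniquely determined in each of the first $N$. For $d=0$, take $V=\emptyset$ and let the box be a point.

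Suppose that we have such a system $(\ell_S)$ on $V$, with box $Q$, and let $\delta_k,S_k,h_k$ describe its first $N$ iterations. Then $h_k>0$ for $k<N$, and $h_N\ge0$. The sets $S_k$ are distinct. Indeed, for $j<k$ we have $S_j\ne\emptyset$ and $\ell_{S_j}(\delta_k)\le0=\ell_\emptyset(\delta_k)$, so $S_j$ is not the unique maximizer at $\delta_k$. Choose $\beta>0$ such that
$$\ell_S(\delta_k)\le h_k-\beta\qquad\text{for all }k\le N\text{ and }S\ne S_k.$$

*Step 1: maximizers of equal size.* Let $U$ consist of two copies of $V$. For $X=(Y,Z)\subseteq U$, put $\hat\ell_X=\ell_Y+\ell_{V\setminus Z}$. This is a system on $U$, because complementation preserves submodularity. At $\delta_k$ its unique maximizer is $X_k=(S_k,V\setminus S_k)$. The maximum is $2h_k$, and every other value is smaller by at least $\beta$. All the sets $X_k$ have size $|V|$.

*Step 2: recentering the line search.* Let $\gamma(X_k)=2h_k$ for $k\le N$, and let $\gamma(X)=0$ for all other $X$. With $\xi(X)=|X|-|V|$, define
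$$\Delta(X,T)=\gamma(X)\,b(T)+\Gamma\,\xi(X)\big(\xi(X)+|T|\big)\qquad(X\subseteq U,\ T\subseteq W).$$
The second differences of $\Delta$ in two elements of $W$ vanish. The last term contributes $2\Gamma$ to each second difference in two elements of $U$, and $\Gamma$ to each mixed one. So we can fix $\Gamma$, independently of $\varepsilon$, such that $-\Delta$ is submodular on $U\cup W$.

With a new variable $y$, the functions
$$\psi_{X,T}(\delta,y)=\hat\ell_X(\delta)+(1+\varepsilon b(T))\,y+\varepsilon\Delta(X,T)-\varphi(T)$$
therefore form a system on $U\cup W$. Since $\xi(X_k)=0$, we have
$$\psi_{X_k,T}(\delta_k,y)=\pi_T(y+2h_k).\tag{5}$$
For small $\varepsilon$, every $\psi_{X,T}$ is increasing in $y$. Also, for every $T$ and $y$, the set $X_k$ is the unique maximizer of $\psi_{X,T}(\delta_k,y)$ over $X$.

*Step 3: the new instance.* Put $R=\beta+1+\max_{X,\,\delta\in Q}|\hat\ell_X(\delta)|$ and $\eta=\varepsilon^{2m^2}$. The new box is $Q'=Q\times[-R,R]$. Apply Lemma 13 to the systems $(\eta\ell_S)$ and $(\psi_{X,T})$ with $\Omega=Q'$. The new ground set has $3|V|+2m=(3^{d+1}-1)m$ elements.

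For small $\varepsilon$, all $\psi_{X,T}$ are negative on $Q\times\{-R\}$. So the new instance is feasible. For the same reason, the cuts $\psi_{X,T}\le0$ never change the projection of the current polytope onto the first $d$ coordinates.

*Step 4: the run.* We claim that the run begins with rounds $k=1,\dots,N$. Round $k$ adds the cuts $\psi_{X_k,T_1},\dots,\psi_{X_k,T_{m^2}}$ and then, if $k<N$, the cut $\eta\ell_{S_k}$.

Assume this for the rounds before $k$. By the remark on projections, the iterate has the form $(\delta_k,y)$ until the next cut $\eta\ell_S$ is added, with $y$ as large as the cuts and the box allow. Write $s=y+2h_k$.

The value $s=\beta$ is allowed by the box. At this value, a cut from a round $j<k$ satisfies
$$\psi_{X_j,T}(\delta_k,y)\le2(h_k-\beta)+y+O(\varepsilon)=-\beta+O(\varepsilon)<0.$$
So round $k$ starts at some $s_1\in[\beta,2R]$.

By (5) and Lemma 14, the algorithm now selects $\psi_{X_k,T_1},\dots,\psi_{X_k,T_{m^2}}$ in this order. Each is the unique most violated constraint, because its violation has order at least $\varepsilon^{2m^2-2}$, while every $\eta\ell_S$ is $O(\varepsilon^{2m^2})$. The algorithm then reaches $s=0$, where all $\psi_{X,T}$ are nonpositive. If $k<N$, the unique most violated constraint there is $\eta\ell_{S_k}$.

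This proves the claim. The rounds contain at least $Nm^2$ iterations, each with a unique most violated set, which completes the induction. □

### 2.3 Directions That Are Not Modular

Modularity of $a$ entered Section 2.1 only through Lemma 11. The following substitute costs a logarithmic factor. We use it again in Section 3.1.

**Lemma 15.** *Let $b\ge1$ and $K\ge2$. Let $G$ be an $M\times M$ matrix of rank at most $r$ with entries in $[0,K]$. Suppose that $G_{ip}\le b$ for $i\ge p$, and $G_{ip}\ge G_{pp}+1$ for $i<p$. Then $M=O_{r,b}(\log K)$.*

*Proof.* We may assume that the rank is exactly $r\ge1$. Write $G_{ip}=\langle v_i,u_p\rangle$ with $v_i,u_p\in\mathbb R^r$. Choose $r$ of the vectors $u_p$ with largest absolute determinant, and change coordinates so that they become the unit vectors. Then every $u_p$ lies in $[-1,1]^r$ by Cramer's rule. The coordinates of each $v_i$ are entries of $G$.

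Apply Lemma 10 with $B$ the standard basis. If $p$ belongs to the interval $I$, then $|\langle w,u_p\rangle|\le b$ for every $w\in B_I$. For $i<p$ in $I$, we have $\langle v_i-v_p,u_p\rangle\ge1$. So the coefficient vectors of $v_i$ and $v_p$, which lie in $[-2,2]^r$, are at $\ell_1$-distance at least $1/b$. Hence $|I|=O_{r,b}(1)$. □

*Proof of Theorem 5.* Lemma 9 applies unchanged, and the functions $g_p$ are still nonnegative and submodular. Given a deep subsequence, put $G_{ip}=g_p(S_i)/h_p$. This matrix has rank at most $d+2$, since $g_p(S)$ is linear in $(1,a(S),f(S))$.

By Lemma 1(a), we can split the sequence into at most $\nu$ intervals on each of which $\mathcal R(\{S_j:j\ge p\})$ does not depend on $p$. For $i,p$ in the same interval, Lemma 1(b) and (1) give $G_{ip}\le d\nu$. By (1), Lemma 15 applies with $b=d$, so each interval has length $O_d(\log n)$. Thus $M=O_d(n^2\log n)$, and Lemma 9 completes the proof. □

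## 3 Discarding Cuts

A discarded cut may later be violated, so Lemma 9 no longer applies. In the plane we can work instead with a combination of the two basis cuts, which all later iterates satisfy. In three dimensions we show that no polynomial bound holds.

### 3.1 A Polynomial Upper Bound for Two Directions

We need a lemma of Goemans, published by Radzik [16] and restated as [6, Lemma 3.5].

**Lemma 16** ([16])**.** *Let $w\in\mathbb R^n_+$ and $x_1,\dots,x_q\in\{-1,0,1\}^n$. If $0<\langle w,x_{i+1}\rangle\le\frac12\langle w,x_i\rangle$ for all $i<q$, then $q=O(n\log n)$.*

In particular, the absolute values of a modular function meet only $O(n\log n)$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.

*Proof of Theorem 6.* Choose coordinates $\delta=(z,w)$ in which the objective is $z$, and let $z_k$ be the objective value of $\delta_k$. The coefficient $\beta(S)$ of $w$ in $\ell_S$ is a modular function of $S$. By genericity, the two cuts in a basis have nonzero $w$-coefficients of opposite signs.

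Consider the iterations with $h_k>0$. Call the cut that stays in the basis the *partner* of iteration $k$. A *phase* is a maximal interval of iterations with the same partner. The partner in each phase after the first is the last cut added in the preceding phase.

*Each phase has $O(n^2)$ iterations.* The iterates of a phase lie on the line where the partner is tight. On this line, $\ell_{S_k}$ is a positive multiple of $z-z_{k+1}$. Hence $\ell_{S_i}(\delta_p)$ is nonpositive for $i<p$ and positive for $i\ge p$, when $i$ and $p$ belong to the phase. So the phase is a deep sequence, and Lemma 12 applies.

From now on we ignore the first phase, and we write the partner of iteration $k$ as $\ell_{S'_k}$. Put
$$\lambda_k=\frac{|\beta(S'_k)|}{|\beta(S_k)|+|\beta(S'_k)|},\qquad\bar\ell_k=\lambda_k\ell_{S_k}+(1-\lambda_k)\ell_{S'_k}.$$
The function $\bar\ell_k$ is a positive multiple of $z-z_{k+1}$ on the whole plane, and $\bar\ell_k(\delta_k)=\lambda_kh_k$. Call iteration $k$ *effective* if $\lambda_k\ge1/3$.

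*There are $O(n^4\log^3n)$ effective iterations.* Classify them by $\lfloor\log_2|\beta(S_k)|\rfloor$ and $\lfloor\log_2|\beta(S'_k)|\rfloor$. By Lemma 16 there are $O(n^2\log^2n)$ classes. Within a class, the numbers $\lambda_k$ agree up to a factor of $4$, and so do the numbers $1-\lambda_k$.

For $i,p$ in one class, and with $g_p(S)=h_p-\ell_S(\delta_p)$ as before, put
$$G_{ip}=3\left(1-\frac{\bar\ell_i(\delta_p)}{h_p}\right)=\frac3{h_p}\Big(\lambda_i\,g_p(S_i)+(1-\lambda_i)\,g_p(S'_i)\Big).$$
This matrix is nonnegative and has rank at most $3$. It satisfies $G_{pp}\le2$, $G_{ip}\ge3$ for $i<p$, and $G_{ip}\le3$ for $i\ge p$.

Split the class into at most $2\nu$ intervals on which the two families $\mathcal R(\{S_j:j\ge p\})$ and $\mathcal R(\{S'_j:j\ge p\})$ do not depend on $p$. Here $j$ ranges over the class. For $j\ge p$, the bound $G_{jp}\le3$ gives $\lambda_jg_p(S_j)\le h_p$. So for $i,p$ in one interval, Lemma 1(b) gives $\lambda_ig_p(S_i)\le4\nu h_p$. Similarly, $(1-\lambda_i)g_p(S'_i)\le4\nu h_p$. Thus $G_{ip}\le24\nu$, and Lemma 15 bounds the length of the interval by $O(\log n)$. Each class therefore has $O(n^2\log n)$ members, as required.

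Finally, suppose that the last iteration $k$ of a phase is not effective. Then $|\beta(S_k)|>2|\beta(S'_k)|$, so the partner of the next phase has more than twice the value of $|\beta|$. By Lemma 16, this happens in at most $O(n\log n)$ consecutive phases. Hence there are $O(n^5\log^4n)$ phases, each with $O(n^2)$ iterations. □

### 3.2 An Exponential Lower Bound for Three Directions

The variables will be $(z,u,v)$, and the objective will be $z$. The iterate moves back and forth between the vertical lines $(u,v)=(0,1)$ and $(u,v)=(1,0)$. On each line, the most violated cut reads the current height and lowers it by one on the other line. In between, other constraints keep the algorithm occupied until it has discarded the cut that would stop the crossing.

We first show how a minimum cut can read the height. Put $N=2^m$.

**Lemma 17.** *There are a system $(\sigma_S(z))$ in one variable on $2m$ elements and a modular function $\mu$ with values in $\{0,\dots,N-1\}$ with the following property. If $t\in\{0,\dots,N-1\}$ and $|z-t|\le1/4$, then $\sigma_S(z)$ has a unique maximizer $S$, and $\mu(S)=t$. The function $S\mapsto-\sigma_S(0)$ is a cut function plus a modular function, and all coefficients have $O(m^2)$ bits.*

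*Proof.* Describe $S$ by $2m$ independent indicator variables $x_j,\bar x_j$, for $0\le j<m$. Put $\mu(S)=\sum_j2^jx_j$ and $w_j=2^{(m+4)j}$, and define
$$\sigma_S(z)=\sum_jw_j\left[x_j\Big(z+\tfrac12-2^j-\sum_{i>j}2^i(1-\bar x_i)\Big)-\bar x_j\Big(z+\tfrac12-2^j-\sum_{i>j}2^ix_i\Big)\right].$$
The coefficient of $z$ is modular. Every product of two indicators has a nonpositive coefficient in $-\sigma_S$. Since $-xx'=x(1-x')-x$, the function $-\sigma_S(0)$ has the stated form.

Let $S^*$ be the set in which $x_j$ is bit $j$ of $t$ and $\bar x_j=1-x_j$. Suppose that $S$ agrees with $S^*$ at all levels above $j$. Then both parentheses at level $j$ equal
$$(z-t)+\tfrac12+(t\bmod2^{j+1})-2^j.$$
This is at least $1/4$ if bit $j$ of $t$ is $1$, and at most $-1/4$ otherwise. In particular, every level contributes a nonnegative amount to $\sigma_{S^*}(z)$.

If $j$ is the highest level at which $S$ differs from $S^*$, then $S$ loses at least $w_j/4$ at that level. Every parenthesis has absolute value less than $N$. So at the lower levels $S$ gains at most $2N\sum_{i<j}w_i<w_j/4$. Hence $S^*$ is the unique maximizer. □

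*Proof of Theorem 7.* Put $\theta=1/(10N)$. A prime on a function means that $u$ and $v$ are interchanged.

*The constraints.* For $s\in\{-1,0,\dots,N-2\}$, let
$$F_s=z-s+(s+2)u,\qquad D=\theta(v-1)-u,\qquad E=\theta(1-v)-u.$$
For $1\le i\le L$, let
$$D_i=D-\theta\,\frac{L-i}L,\qquad E_i=E-\theta\,\frac{L-i}L.$$
We call $D_i,E_i,D'_i,E'_i$ the *walls*. Note that $D_L=D$ and $E_L=E$, and that the other walls are weaker parallel copies.

With $\Lambda=100LN^2$ and a small $\varepsilon>0$, apply Lemma 13 with $\Omega=[-N,N]^3$ to the following systems:

* the system $F_{\mu(S)-1}+\varepsilon\sigma_S(z)$, on $2m$ elements;
* the system $F'_{\mu(S)-1}+\varepsilon\sigma_S(z)$, on another $2m$ elements;
* the $4L$ functions $\Lambda^{2L+1-i}D_i$, $\Lambda^{2L+1-i}D'_i$, $\Lambda^{L+1-i}E_i$ and $\Lambda^{L+1-i}E'_i$, each regarded as a system on the empty set.

The result has $4m+4L+2$ elements. By the formula in Lemma 13, its function $f$ is a cut function plus a modular function. For small $\varepsilon$, the point $(-3,\frac12,\frac12)$ is feasible.

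We first trace the run for $\varepsilon=0$, resolving one tie in each stage as Lemma 17 dictates. We restore $\varepsilon$ at the end.

All iterates below satisfy $0\le z\le N-2$ and $|u|,|v|\le1$. At such points every $F_s$, every $F'_s$ and every unscaled wall is at most $N$. Since $\Lambda\theta/L=10N$, we obtain the following rule.

(∗) A wall whose unscaled value is at least $\theta/L$ is more violated than every $F_s$, every $F'_s$, and every wall with a smaller power of $\Lambda$.

We certify each iterate by checking that it satisfies the stored cuts, and that $(1,0,0)$ is a positive combination of the normals of three tight stored cuts. For the second condition, each of the following is a positive multiple of $(1,0,0)$:
$$\frac{\nabla F_t}{t+2}+\frac{\theta\,\nabla F'_{t-1}}{t+1}+\nabla E,\qquad
\frac{1+\theta^2}{t+1}\nabla F'_{t-1}+\theta\,\nabla E+\nabla D',\qquad
\frac{2}{t+1}\nabla F'_{t-1}+\nabla D'+\nabla E'.\tag{6}$$
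In each expression the three normals are linearly independent.

*One stage.* Say that the algorithm is in *state $t$* if the iterate is $(t,0,1)$ and the stored cuts are $F_t$, $D$, $E$ and possibly other unprimed walls. We start in state $N-2$, with the basis $\{F_{N-2},D,E\}$. It is a basis by the mirror image of the last expression in (6).

We claim that for $1\le t\le N-2$, the algorithm passes from state $t$ to the mirror image of state $t-1$ in $2L+1$ iterations.

(i) At $(t,0,1)$ no wall is violated. Every $F_s$ is at most $t+1$, and every $F'_s$ equals $t+2$. We resolve this tie in favor of $F'_{t-1}$.

The next iterate $P_0$ is the point where $F_t$, $F'_{t-1}$ and $E$ vanish. It has
$$v=-\frac{1-(t+2)\theta}{t+1+(t+2)\theta}\in\left[-\tfrac12,-9\theta\right],\qquad u=\theta(1-v)\in(0,2\theta).$$
Since $D+E=-2u$, the wall $D$ is slack. So $P_0$ satisfies the stored cuts, and the first expression in (6) shows that it is optimal. At $P_0$ we have $D'\ge8\theta$, and hence $D'_1\ge7\theta$. By (∗), the next cut is $D'_1$.

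(ii) For $1\le i\le L$, let $P_i$ be the point where $F'_{t-1}$, $E$ and $D'_i$ vanish. It has
$$v=-\theta\,\frac{2-i/L-\theta}{1+\theta^2}\in\left(-2\theta,-\tfrac\theta2\right),\qquad u=\theta(1-v)\in(0,2\theta).$$
Here $D=-2u<0$, and
$$F_t=-1-(t+1)v+(t+2)u\le-1+4N\theta<0.$$
By the second expression in (6), $P_i$ is the iterate after $D'_i$ is added.

For $i<L$ we have $D'_{i+1}=\theta/L$ at $P_i$, so by (∗) the wall $D'_{i+1}$ is added next. At $P_L$ no wall $D_j$ or $D'_j$ is violated, and $E'=-2v>\theta$. So $E'_1>\theta/L$, and $E'_1$ is added next. The cut $F_t$ is slack at all of $P_1,\dots,P_L$, so it is deleted before the next linear program is solved.

(iii) For $1\le i\le L$, let $P_{L+i}$ be the point where $F'_{t-1}$, $D'$ and $E'_i$ vanish. It has
$$u=1-\frac{L-i}{2L}>\frac12,\qquad v=-\theta\,\frac{L-i}{2L}.$$
All unprimed walls are slack here. Since $F_t$ is gone, the third expression in (6) shows that $P_{L+i}$ is the iterate after $E'_i$ is added. For $i<L$ we have $E'_{i+1}=\theta/L$, so by (∗) this wall is added next.

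We arrive at $P_{2L}=(t-1,1,0)$. The unprimed walls have now been slack at $L$ consecutive iterates, so none of them remains stored. This is the mirror image of state $t-1$, as claimed.

The constraints are symmetric in $u$ and $v$. So there are $N-2$ stages, with $(2L+1)(N-2)$ iterations in total. Exactly three stored cuts are tight at every iterate. For $L=1$, the run is therefore also the run of the exchange algorithm.

*Restoring $\varepsilon$.* Each iterate is the common zero of three functions from a fixed finite list. It depends continuously on $\varepsilon$, and errors do not accumulate along the run. All multipliers in (6) are strictly positive, and all stored cuts other than the three defining ones are strictly slack. Apart from the tie in (i), each selected cut is strictly more violated than all others. These facts persist for small $\varepsilon>0$. They also persist under a sufficiently small generic perturbation of the objective.

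In state $t$, the walls $D$ and $E$ still force $(u,v)=(0,1)$ exactly, and $|z-t|\le1/4$ for small $\varepsilon$. The functions that were tied now have the values $z+2+\varepsilon\sigma_S(z)$. By Lemma 17 their unique maximizer has $\mu(S)=t$, and it is a perturbation of $F'_{t-1}$. So the run is the one traced above.

It remains to bound the lengths of the numbers. By Cramer's rule, each strict inequality that we used concerns a ratio of polynomials in $\varepsilon$ of bounded degree, with coefficients of $O(n^2)$ bits. Hence $\varepsilon=2^{-Cn^2}$ works for a large absolute constant $C$. In Lemma 13, a penalty $K=2^{O(n^2)}$ suffices. □

## 4 Future Directions

We have not optimized the exponent in Theorem 6. It is natural to ask whether the exchange algorithm in the plane takes $O(n^4)$ iterations, as Algorithm 1 does. That theorem also does not cover patience $L>1$.

For $d\ge2$, the functions in Theorem 4 store a table of the earlier iterates, and we have not realized them as cut functions. It is open whether cut functions can force $\Omega_d(n^{2d})$ iterations.

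For directions that are not modular, Theorems 4 and 5 leave a gap of $\log^dn$. Finally, all of our upper bounds treat $d$ as a constant, and the correct dependence on $d$ remains to be found.

## References

[1] E. Artemova and C. Yu. Lower bounds on the discrete Newton's algorithm for the submodular line search problem. SPUR+ paper, 2022.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[3] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

[4] E. W. Cheney and A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik*, 1:253–268, 1959.

[5] D. Dadush, C. Hojny, S. Huiberts, and S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.

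[6] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

[7] G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8(1):101–111, 1960.

[8] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization*, pages 212–227. Springer, 2017.

[9] S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

[10] S. Iwata. A fully combinatorial algorithm for submodular function minimization. *Journal of Combinatorial Theory, Series B*, 84(2):203–212, 2002.

[11] J. E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

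[12] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[13] K. Nagano. A strongly polynomial algorithm for line search in submodular polyhedra. *Discrete Optimization*, 4:349–359, 2007.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13(1):79–98, 1992.

[16] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, pages 429–478. Springer, 1998.

[17] D. M. Topkis. Cutting-plane methods without nested constraint sets. *Operations Research*, 18(3):404–413, 1970.
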